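# Hierarchical penalties need polynomially fewer observations than convex penalties in Cox regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Survival may depend on many genes whose individual effects are not small. We determine how well penalized partial likelihood can perform in this situation. Suppose that there are $s$ effects of fixed size, $n$ subjects and at least $n$ predictors. Up to logarithmic factors, the smallest error that any penalty of degree $q$ can guarantee, in the metric of the partial likelihood, is $\min\{1,(s/n)^{1/2}+sn^{q/2-1}\}$. Thus every convex penalty, however it is tuned, needs about $s^2$ subjects for consistency, whereas the hierarchical penalty needs about $s^{4/3}$, even if its groups overlap. The cause is a universal bound on the information about the overall scale of the coefficients. Leaving that scale unpenalized reduces the requirement to order $s\log p$, in polynomial time.

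*Some key words:* Convex penalty; Cox model; Group bridge; Lasso; Overlapping groups; Sample size.

## 1. INTRODUCTION

The proportional hazards model (Cox, 1972) relates a survival time $T$ to a vector $X$ of $p$ predictors through

$$h(t\mid X)=h_0(t)\exp(\beta'X),\tag{1}$$

where $h_0$ is unknown. For predictors that fall into groups, such as genes in pathways, Wang et al. (2009) wrote each coefficient as the product of a group factor and an individual factor, and penalized both. In their simulations this estimator was far less biased than the lasso (Tibshirani, 1997). Their theory, which concerns a local maximizer with $p$ fixed, does not say how large the advantage can be, or whether a better convex penalty could remove it.

Linear regression suggests that the advantage is modest. With a well-conditioned design, the lasso is there within a logarithmic factor of the best possible rate (Bickel et al., 2009). Known limitations of convex penalties for such designs accordingly concern logarithms and constants (Bellec, 2018; Celentano & Montanari, 2022).

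In this article, we show that in the Cox model the advantage is polynomial, and we find its exponent. For $s$ effects of fixed size the results are as follows, with logarithmic factors omitted.

| Method | Error | Subjects needed |
|---|---|---|
| Best convex penalty | $s/n^{1/2}$ | $s^2$ |
| Hierarchical penalty | $(s/n)^{1/2}+s/n^{3/4}$ | $s^{4/3}$ |
| Best penalty of degree $q$ | $(s/n)^{1/2}+s/n^{1-q/2}$ | $s^{2/(2-q)}$ |
| Unpenalized overall scale | $(s/n)^{1/2}$ | $s$ |

Each line is both an upper and a lower bound. The lower bounds hold already for independent normal predictors. The upper bounds allow non-normal predictors, any baseline hazard and censoring that depends on the predictors.

Existing theory does not reach this regime. Bradic et al. (2011) assumed that the information for the important variables has a bounded inverse, and Kong & Nan (2014) bounded the $\ell_1$-norm of the coefficients. For time-independent predictors either assumption keeps $\|\beta\|$ bounded; see Lemma 1. The lasso bound of Huang et al. (2013, Theorem 3.1) allows large $\|\beta\|$, but for $s$ unit effects Lemma 1 makes its squared compatibility factor $O_p(1/s)$, and its hypothesis then requires $n$ to be at least of order $s^4$. Huang et al. (2014) studied the group bridge in the Cox model with diverging dimension, and Ye et al. (2022) studied unpenalized estimation with $p$ proportional to $n$. Neither gives a comparison with all convex penalties.

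Our proofs use several earlier ideas. Chardon et al. (2024) analysed logistic regression with a strong signal by separating the direction of $\beta$ from the other directions, under a condition on two-dimensional projections of $X$, and we do likewise. Our curvature bound uses the small-ball method of Mendelson (2015). The conflict between suppressing noise and avoiding bias underlies the bounds of Bellec (2018), and our treatment of global maximizers is in the spirit of Zhang & Zhang (2012).

## 2. PARTIAL LIKELIHOOD WITH MANY EFFECTS

We observe independent copies $(Y_l,\delta_l,X_l)$ $(l=1,\ldots,n)$ of the follow-up time, failure indicator and predictors. The censoring time is independent of $T$ given $X$. Let $\mathbb X$ be the $n\times p$ design matrix, let $\beta$ be the true coefficient vector, and let

$$f(b)=\frac1n\sum_{i:\delta_i=1}\Big\{\log\sum_{l:Y_l\geqslant Y_i}\exp(b'X_l)-b'X_i\Big\}$$

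be the negative log partial likelihood per subject. The function $f$ is convex and nonnegative, and $f(0)\leqslant\log n$.

LEMMA 1. *For every baseline hazard, every censoring distribution and every distribution of $X$ with finite second moments, the information $I_n=E\{\nabla^2f(\beta)\}$ satisfies $\beta'I_n\beta\leqslant\pi^2/6$.*

The corresponding quantity in linear regression grows like $\|\beta\|^2$. In the Cox model, multiplying all coefficients by a common factor can be largely offset by changing the baseline hazard. We therefore measure an estimation error $u=b-\beta$ by the norm

$$d(u)=\min\{(a^2+\|w\|^2)^{1/2}:u=a\beta+w\}=\Big\{\|u\|^2-\frac{(\beta'u)^2}{1+\|\beta\|^2}\Big\}^{1/2}.\tag{2}$$

Here $a$ is the relative error in scale and $w$ is the remaining error. When $\|\beta\|$ is bounded, $d$ is equivalent to the Euclidean norm. In general, Theorem 1 shows that $d(u)^2$ is the order of the loss of log partial likelihood per subject on a validation sample, provided that $n^{-1/2}\ll d(u)\leqslant1/4$.

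When $p\gg n$, a very short vector can substantially change the risk scores of the observed subjects. To count such errors too, we define

$$d_n(u)=\min\{(a^2+\|w\|^2+\|\mathbb Xw\|^2/n)^{1/2}:u=a\beta+w\}.\tag{3}$$

If $p=O(n)$, then $d_n$ and $d$ are equivalent with probability tending to 1 under Condition 1 below.

## 3. THE DEGREE OF A PENALTY

Divide the predictors into $K$ disjoint groups of size at most $m$, with coefficient vectors $b_{(1)},\ldots,b_{(K)}$. Wang et al. (2009) set $b_{kj}=\gamma_k\theta_{kj}$ with $\gamma_k\geqslant0$, and penalized $\sum\gamma_k$ and $\sum|\theta_{kj}|$. They showed that this amounts to minimizing

$$f(b)+\lambda\rho(b),\qquad\rho(b)=\sum_{k=1}^K\|b_{(k)}\|_1^q,\tag{4}$$

with $q=1/2$. For $0<q<1$, (4) is the group bridge of Huang et al. (2009), and for $q=1$ it is the lasso. Using $H-1$ group factors in place of one gives $q=1/H$.

We say that a lower semicontinuous function $\rho:R^p\to(-\infty,\infty]$ has *degree* $q\in(0,1]$ if

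$$\rho\Big(\sum_j\alpha_jb_j\Big)\leqslant\max_j\rho(b_j)\quad\text{whenever }\alpha_j\geqslant0,\ \sum_j\alpha_j^q=1.\tag{5}$$

Every convex penalty or constraint has degree 1, including the elastic net and the group and sparse group lassos. Every subadditive penalty with $\rho(\alpha b)=|\alpha|^q\rho(b)$ has degree $q$, including (4).

The *path* of $\rho$ is the set of all $\hat b$ such that $f(\hat b)\leqslant f(b)$ whenever $\rho(b)\leqslant\rho(\hat b)$. It contains every global minimizer of $f+\lambda\rho$ for every $\lambda\geqslant0$. A lower bound over the path thus applies to every method of choosing $\lambda$.

The exponents have a simple heuristic explanation. A spurious coefficient of size $n^{-1/2}$ reduces $f$ by about $1/n$, so for singleton groups it is suppressed only if $\lambda$ is at least of order $n^{q/2-1}$. Shrinking $s$ unit effects by a fraction $t$ then saves about $tsn^{q/2-1}$ in penalty. By Lemma 1 it costs only about $t^2$ in fit, rather than $t^2s$ as in linear regression.

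## 4. ASYMPTOTIC THEORY

### 4·1. *Conditions and a general inequality*

All features of the model, including $p\geqslant2$, may depend on $n$. We assume the following for a constant $\kappa\geqslant1$.

*Condition* 1. For all $u$, $E\exp(u'X)\leqslant\exp(\kappa\|u\|^2)$.

*Condition* 2. For all orthonormal $u_1,u_2$, the pair $(u_1'X,u_2'X)$ has a density bounded by $\kappa$.

*Condition* 3. The probability of observing a failure is at least $1/\kappa$.

*Condition* 4. The signal strength $B=\|\beta\|$ is $o(n)$.

Conditions 1 and 2 hold for a centred normal vector whose covariance eigenvalues are bounded away from zero and infinity. They continue to hold if an independent centred sub-Gaussian vector is added. Condition 4 is automatic for $s\leqslant n$ bounded effects.

Throughout, $c$ and $C$ are positive constants depending only on $\kappa$ and $q$, and 'with high probability' means with probability tending to 1. Put $\psi(x)=\min(x^2,|x|)$. For a finite symmetric set $\mathcal A\subset R^p$, let $\|u\|_{\mathcal A}=\inf\{t>0:u\in t\,\mathrm{conv}(\mathcal A)\}$.

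THEOREM 1. *Assume Conditions* 1–4.

*(a) Let $\tau\to0$ and $n\tau^2\to\infty$. Let $\mathcal A$ be a nonrandom symmetric set of at most $\exp(n\tau^2)$ vectors, each with $d(u)\leqslant1$. With high probability, for all $u\in R^p$,*

$$f(\beta+u)-f(\beta)\geqslant c\,\psi\{d(u)\}-C\tau\|u\|_{\mathcal A}.$$

*(b) For nonrandom $u$ with $d(u)\leqslant1/4$,*

$$f(\beta+u)-f(\beta)\leqslant Cd(u)^2+O_p\{n^{-1/2}d(u)\}.$$

The constants do not depend on $B$, so a strong signal flattens the partial likelihood in one direction only. From now on we take $\tau=\{\log(np)/n\}^{1/2}$, and in the upper bounds we assume $\tau\to0$. Let $\mathcal A$ consist of $\pm\beta$ and the signed coordinate vectors. Then, with high probability, every decomposition $u=a\beta+w$ satisfies

$$f(\beta+u)-f(\beta)\geqslant c\,\psi\{d(u)\}-C_1\tau(|a|+\|w\|_1).\tag{6}$$

### 4·2. *A lower bound for all penalties of a given degree*

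Let $p\geqslant n$ and $X\sim N(0,I_p)$, and let the censoring time be independent of $(X,T)$. Let $s\to\infty$ with $s=o(n)$, and fix $\lfloor n/(2s)\rfloor+1$ disjoint blocks of $s$ predictors. Let $\mathcal B$ be the set of vectors that have absolute values in $[1,2]$ on one block and vanish elsewhere. Suppose that Condition 3 holds throughout $\mathcal B$, and put

$$\Delta=sn^{q/2-1}.$$

THEOREM 2. *Let $\rho$ be any nonrandom penalty of degree $q$. It may depend on $n$, $s$, the blocks, the baseline hazard and the censoring distribution.*

*(a) If $\Delta\to\infty$, there is a $\beta\in\mathcal B$ for which, with high probability, every point $\hat b$ of the path has $d_n(\hat b-\beta)\geqslant c$.*

*(b) For every estimator $\hat b$ taking values in the path and all large $n$, there is a $\beta\in\mathcal B$ for which, with probability at least $1/2$,*

$$d_n(\hat b-\beta)\geqslant c\{(s/n)^{1/2}+\min(\Delta,1)/\log^5n\}.$$

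### 4·3. *The hierarchical penalty attains the bound*

THEOREM 3. *Assume Conditions* 1–4. *Let $\beta$ vanish outside $g\geqslant1$ groups, and put $s=gm$. Let $\hat\beta$ be a global minimizer of* (4) *with $\lambda=\tau^{2-q}m^{1-q}\log^2n$. If*

$$\Gamma=\tau^{2-q}s^{1-q}\|\beta\|_1^q\log^2n\to0,$$

*then with high probability $d_n(\hat\beta-\beta)\leqslant C(\tau s^{1/2}\log^2n+\Gamma)$.*

Theorems 2 and 3 together give our main result.

COROLLARY 1. *In the setting of* § 4·2, *let each block be a union of groups of size $m$, and let $\log p=O(\log n)$. Consider the smallest error $d_n$ that can be guaranteed over $\mathcal B$, with high probability, by any penalty of degree $q$ and any method of tuning. Up to powers of $\log n$, it equals*

$$\min\{1,(s/n)^{1/2}+sn^{q/2-1}\},$$

*and it is attained by* (4).

For example, let $p=2n$ and $s=n^{0.6}$. Every convex penalty is then inconsistent, even if $\lambda$ is chosen with knowledge of $\beta$. The hierarchical estimator has error $n^{-0.15}$, up to logarithms. If $s\leqslant n^{1/2}$, the hierarchical estimator has the rate $(s/n)^{1/2}$ available when the important variables are known, while every convex penalty loses a factor $s^{1/2}$, again up to logarithms.

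## 5. OVERLAPPING GROUPS

Let predictor $j$ belong to a nonempty set $G_j$ of groups, each of size at most $m$. For this case Wang et al. (2009, § 6) proposed the factorization $b_j=\theta_j\sum_{k\in G_j}\gamma_k$, without asymptotic theory. Huang et al. (2012, § 6.3) listed concave group selection with general overlap as an unaddressed question. Eliminating $\gamma$ leaves a multiple of

$$\rho(b)=\frac12\min_{\gamma\geqslant0}\Big(\sum_k\gamma_k+\sum_j\frac{|b_j|}{\sum_{k\in G_j}\gamma_k}\Big)=\min_{\gamma\geqslant0,\ \sum\gamma_k=1}\Big(\sum_j\frac{|b_j|}{\sum_{k\in G_j}\gamma_k}\Big)^{1/2},\tag{7}$$

where $0/0=0$. Adding the minimizers for two vectors in the first expression shows that $\rho$ is subadditive. It is homogeneous of order $1/2$, so Theorem 2 applies with $q=1/2$.

THEOREM 4. *Let $\hat\beta$ minimize $f+\lambda\rho$ with $\rho$ given by* (7). *Under the remaining assumptions of Theorem* 3 *with $q=1/2$, and for any pattern of overlap, with high probability $d_n(\hat\beta-\beta)\leqslant C(\tau+\Gamma^{1/2})$.*

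For bounded effects, $s^{4/3}$ subjects therefore still suffice for consistency, up to logarithms.

## 6. A COMPUTATIONAL ALGORITHM AND FURTHER IMPROVEMENT

The term $sn^{q/2-1}$ arises because the overall scale is penalized. This suggests writing $b=\gamma\theta$ with a single unpenalized factor $\gamma$, and normalizing $\theta$ by a linear constraint so that each fit is convex. Separate tuning of the amount of shrinkage has precedents in van Houwelingen & le Cessie (1990) and Meinshausen (2007). We use a training sample and an independent validation sample, each of size $n$.

*Step* 1. If the training sample has $N$ failures, set $\omega_l=1$ for the earliest $\lfloor N/2\rfloor$, $\omega_l=-1$ for the latest $\lfloor N/2\rfloor$, and $\omega_l=0$ for all other subjects. Put $v=\mathbb X'\omega/n$.

*Step* 2. For each power $\lambda$ of 2 in $[1/n,1]$ and each power $\gamma$ of $1+n^{-1/2}$ in $[1,n^2]$, minimize $f(b)+\lambda\|b\|_1$ subject to $v'b=\gamma$. Also compute an unconstrained minimizer for each $\lambda$.

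*Step* 3. Return the candidate $\hat\beta$ with the largest validation partial likelihood.

The algorithm solves $O(n^{1/2}\log^2n)$ convex problems and requires neither $s$ nor $B$.

THEOREM 5. *Assume Conditions* 1–4. *If $\beta$ has at most $s\geqslant1$ nonzero entries and $s\tau^2\to0$, then with high probability $d(\hat\beta-\beta)\leqslant C\{s\log(np)/n\}^{1/2}$.*

Since $\|u\|_\infty\leqslant(1+\|\beta\|_\infty)d(u)$, thresholding $\hat\beta$ at $1/2$ selects exactly the important variables, with high probability, when their effects have absolute values in $[1,2]$.

## 7. NUMERICAL EVIDENCE AND SCOPE

The simulations of Wang et al. (2009) already have strong signals. In their Example 4, $\|\beta\|^2=18.76$, so the information has an eigenvalue below 0.09. Across their four examples, the median relative bias is 26–51% for the lasso and 3–22% for the hierarchical penalty. In Example 3 all relative biases of the lasso lie between 26% and 35%, although the effects differ by a factor of two. This agrees with shrinkage by a common factor, but the samples are too small to test the exponents.

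Theorem 2 concerns global optimizers with nonrandom penalties. It does not apply to other local optimizers, to data-dependent weights, or to estimates that are subsequently rescaled or refitted. We do not show that the alternating algorithm of Wang et al. (2009) reaches a global optimizer. Our rates are for the losses (2) and (3), and we do not claim optimal Euclidean rates when $B$ diverges.

## APPENDIX

### *Notation and preliminary lemmas*

Let $\eta_l=\beta'X_l$, and let $\Lambda_0$ be the cumulative baseline hazard. We may take $T_l=\inf\{t:\Lambda_0(t)\geqslant e^{V_l}\}$ with $V_l=\varepsilon_l-\eta_l$, where the $e^{\varepsilon_l}$ are standard exponential and independent of the predictors and censoring times. Let subject $(i)$ have the $i$th observed failure, at time $t_i$, so that $V_{(i)}=\log\Lambda_0(t_i)$.

Let $P_i$ be the probability vector with entries $P_{il}\propto e^{\eta_l}I(Y_l\geqslant t_i)$, and write $P_i(x)=\sum_lP_{il}x_l$. Given all predictors and censoring times, $t_1,\ldots,t_i$ and $(1),\ldots,(i-1)$, the label $(i)$ has distribution $P_i$. Hence, if $H_{il}$ is a square-integrable function of these conditioning variables,

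$$\sum_i\{H_{i(i)}-P_i(H_i)\}\ \text{ has mean zero and variance at most }\ E\sum_iH_{i(i)}^2=E\sum_iP_i(H_i^2).\tag{A1}$$

Put $r_{il}=\sum_{j\leqslant i}P_{jl}$, $r_l=\sum_iP_{il}$ and $M_l=\delta_l-r_l$. The score is $U=-\nabla f(\beta)=\mathbb X'M/n$. For $u=a\beta+w$, put $W_{il}=a(\eta_l+V_{(i)})+X_l'w$. This differs from $X_l'u$ by a term free of $l$, and $W_{i(i)}=a\varepsilon_{(i)}+X_{(i)}'w$. Thus

$$D(u):=f(\beta+u)-f(\beta)+U'u=n^{-1}\sum_iD_i,\qquad D_i=\log P_i(e^{W_i})-P_i(W_i)\geqslant0.$$

By (A1), for nonrandom $u$,

$$U'u=O_p\{n^{-1/2}d(u)\}.\tag{A2}$$

With $\phi(x)=e^x-1-x\leqslant x^2e^{|x|}$, we also have

$$\log P_i(e^x)\leqslant P_i(x)+P_i\{\phi(x)\}.\tag{A3}$$

LEMMA A1. *Let $\tau^2=\log(np)/n$. With high probability, $\sum_l(1+r_l)^3\leqslant Cn$ and $\max_lr_l\leqslant4\log n$. If $\tau\to0$, then also*

$$\|\mathbb Xw\|\leqslant Cn^{1/2}(\|w\|+\tau\|w\|_1)\quad(w\in R^p).\tag{A4}$$

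*Proof.* For $k\geqslant1$, $r_l^k\leqslant k\sum_iP_{il}r_{il}^{k-1}$, and $r_{i(i)}=r_{(i)}$. By (A1) and induction, $E\sum_lr_l^k\leqslant k!\,n$. Hence $E\sum_le^{r_l/2}\leqslant2n$, which bounds the maximum. For $k=3$, (A1) gives $\sum r_l^3\leqslant3\sum r_l^2+O_p(n^{1/2})$. The first claim follows from $3r^2\leqslant r^3/2+16$.

For unit vectors $x$ and $w$, Condition 1 gives $\mathrm{pr}(x'\mathbb Xw>t)\leqslant\exp\{-t^2/(4\kappa)\}$. There are at most $e^{2n}$ supports of size $k=\min(p,\lceil\tau^{-2}\rceil)$. A union bound over these and over $1/4$-nets of the unit spheres gives $\|\mathbb Xw\|\leqslant Cn^{1/2}\|w\|$ for all $k$-sparse $w$. Split a general $w$ into pieces of $k$ coordinates in decreasing order of magnitude. The norms of the pieces sum to at most $\|w\|+\tau\|w\|_1$. □

In the next three lemmas, $\tau$ and $\mathcal A$ are as in Theorem 1(a).

LEMMA A2. *With high probability, $\max_{u\in\mathcal A}U'u\leqslant C\tau$.*

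*Proof.* Write $u=a\beta+w$ with $|a|,\|w\|\leqslant1$. By (A2), $U'\beta=o_p(\tau)$. Put $x_l=X_l'w$. The inequality $e^{x-\psi(x)}\leqslant1+x+\psi(x)$, applied at successive failures, gives

$$E\exp\Big\{n\tau U'w-\sum_l(\delta_l+r_l)\psi(\tau x_l)\Big\}\leqslant1.$$

Let $y_l=\min(\tau^2|x_l|^3,\tau x_l^2)$. Considering whether or not $|x_l|\leqslant1+r_l$, we find

$$(1+r_l)\psi(\tau x_l)\leqslant\tau^2(1+r_l)^3+y_l.$$

The $y_l$ are independent, and $Ee^{y_l}\leqslant1+\tau^2E(|x_l|^3e^{\tau x_l^2})\leqslant1+C\tau^2$. Two applications of Markov's inequality give

$$n\tau U'w\leqslant\tau^2\sum_l(1+r_l)^3+Cn\tau^2$$

except with probability $2\exp(-2n\tau^2)$. A union bound and Lemma A1 complete the proof. □

LEMMA A3. *Let $k_l=\lfloor V_l\rfloor$. There are constants $\epsilon,c_0>0$ such that the following holds with high probability. For every $u$ with $d(u)=1$ and $\tau\|u\|_{\mathcal A}\leqslant c_0$, and every real sequence $(\mu_k)$, at most $n/(16\kappa)$ subjects satisfy $|X_l'u-\mu_{k_l}|\leqslant\epsilon$.*

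*Proof.* First fix $u$ and $(\mu_k)$. Write $\beta=Bu_1$ and $u=xu_1+yu_2$ with $u_1,u_2$ orthonormal, so that $x^2/(1+B^2)+y^2=1$. Condition on $\varepsilon_l$. The pair $(u_1'X_l,u_2'X_l)$ lies outside $[-A,A]^2$, where $A\geqslant1$, with probability at most $C/A^2$. Consider the part of this square on which $|X_l'u-\mu_{k_l}|\leqslant2\epsilon$.

If $y^2\geqslant1/2$, its vertical sections have length at most $6\epsilon$. Otherwise $|x|\geqslant(1+B)/2$. Each horizontal line in the square then splits into at most $2AB+2$ intervals on which $k_l$ is constant, and each contributes length at most $4\epsilon/|x|$. In both cases the area is at most $32A^2\epsilon$. Condition 2 with $A=\epsilon^{-1/4}$ yields

$$\mathrm{pr}(|X_l'u-\mu_{k_l}|\leqslant2\epsilon)\leqslant C\epsilon^{1/2}.\tag{A5}$$

The optimal $a$ in (2) is $\beta'u/(1+B^2)$. Therefore

$$Z_l(u)=X_l'u+ak_l=a(\varepsilon_l+k_l-V_l)+X_l'w$$

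is linear in $u$ and has sub-exponential norm at most $Cd(u)$. By changing $(\mu_k)$, we may replace $X_l'u$ by $Z_l(u)$ in the statement and in (A5).

Let $\chi$ be $\epsilon^{-1}$-Lipschitz and lie between the indicators of $[-\epsilon,\epsilon]$ and $[-2\epsilon,2\epsilon]$. Let $\bar\mu_k$ be $\mu_k$ truncated at $\pm2/\epsilon$. Then

$$I\{|Z_l(u)-\mu_{k_l}|\leqslant\epsilon\}\leqslant\chi\{Z_l(u)-\bar\mu_{k_l}\}+\min\{1,\epsilon|Z_l(u)|\},\tag{A6}$$

and the right side has mean at most $C\epsilon^{1/2}$.

For independent random signs $\sigma_l$, Bernstein's inequality gives $E\max_{u\in\mathcal A}n^{-1}\sum\sigma_lZ_l(u)\leqslant C\tau$. Also

$$E\sup_{\bar\mu}n^{-1}\sum_l\sigma_l\bar\mu_{k_l}\leqslant\frac{2}{\epsilon n^{1/2}}\sum_k\mathrm{pr}(k_1=k)^{1/2}\leqslant\frac C\epsilon\Big(\frac{1+B}n\Big)^{1/2},$$

where the last step is Cauchy–Schwarz with weights $1+k^2/(1+B)^2$. By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the expected largest deviation of the average of the right side of (A6) from its mean is at most $Cc_0/\epsilon+o(1)$. By the bounded differences inequality, this deviation is within $o_p(1)$ of its expectation. Choose $\epsilon$ small, and then $c_0$ small. □

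LEMMA A4. *With high probability, $D(u)\geqslant c\,\psi\{d(u)\}$ whenever $\tau\|u\|_{\mathcal A}\leqslant c_0d(u)$.*

*Proof.* Call an observed failure regular if $e^{\varepsilon_l}\geqslant1/(4\kappa)$. With high probability there are at least $n/(2\kappa)$ regular failures. Let $N_k$ count those with $k_l=k$, and put $Q_k=e^k\sum_{l:V_l\geqslant k}e^{\eta_l}$. With high probability,

$$\sum_kQ_k\leqslant(1-e^{-1})^{-1}\sum_le^{\varepsilon_l}\leqslant2n.$$

Call $k$ good if $N_k>Q_k/(8\kappa)$. The good values of $k$ account for at least $n/(4\kappa)$ regular failures.

For good $k$, let $\mathcal E_k$ and $\mathcal L_k$ be the earliest and the latest $\lceil N_k/2\rceil$ of its regular failures. If $(i)\in\mathcal E_k$ and $l\in\mathcal L_k$, then $l$ is at risk at $t_i$, and everyone at risk has $V\geqslant k$. Hence

$$P_{il}\geqslant e^{\eta_l+k}/Q_k\geqslant e^{\varepsilon_l-1}/Q_k\geqslant c/N_k.$$

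Since $\phi(x)\geqslant\min(x^2,1)/3$ and $\log(1+x)\geqslant x/2$ on $[0,1]$,

$$D_i\geqslant\frac16\sum_lP_{il}\min[\{X_l'u-P_i(\mathbb Xu)\}^2,1].$$

Summing over the sets $\mathcal E_k$ gives

$$nD(u)\geqslant c\sum_{k\text{ good}}\ \min_\mu\sum_{l\in\mathcal L_k}\min\{(X_l'u-\mu)^2,1\}.$$

There are at least $n/(8\kappa)$ terms. If $0<d(u)\leqslant1$, Lemma A3 applied to $u/d(u)$ shows that at least $n/(16\kappa)$ of them are at least $\epsilon^2d(u)^2$. If $d(u)>1$, convexity gives $D(u)\geqslant d(u)D\{u/d(u)\}$. □

### *Proofs*

*Proof of Lemma* 1. The quantity $n\beta'\nabla^2f(\beta)\beta$ is the sum over $i$ of the variance of $\eta$ under $P_i$. It is therefore at most $\sum_iP_i\{(\eta+V_{(i)}-E\varepsilon_1)^2\}$. By (A1), this sum has expectation $nE\{\delta_1(\varepsilon_1-E\varepsilon_1)^2\}\leqslant n\pi^2/6$. □

*Proof of Theorem* 1. By Lemma A2, $U'u\leqslant C\tau\|u\|_{\mathcal A}$. If $\tau\|u\|_{\mathcal A}\leqslant c_0d(u)$, part (a) follows from Lemma A4. Otherwise it follows from $D(u)\geqslant0$ and $\psi\{d(u)\}\leqslant\tau\|u\|_{\mathcal A}/c_0$.

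For (b), take the optimal decomposition in (2). Since $|a|\leqslant1/4$, we have $E\{\phi(a\varepsilon_1+X_1'w)^2\}\leqslant Cd(u)^4$. By (A3), (A1) and Chebyshev's inequality,

$$D(u)\leqslant n^{-1}\sum_iP_i\{\phi(W_i)\}\leqslant Cd(u)^2+O_p\{n^{-1/2}d(u)^2\}.$$

Now use (A2). □

*Proof of Theorem* 2. We assume that a point of the path is within distance $\zeta\leqslant1/4$ of $\beta$, and construct a point with no larger penalty and a smaller value of $f$. The construction uses a number $\nu\leqslant1$ and an integer $J$, and we put $\sigma=(Js/n)^{1/2}$. Write $L=\log n$ and $\bar\Delta=\min(\Delta,1)$.

For (a), take $J=\lfloor n/(2s)\rfloor$ and small constants $\zeta\leqslant\nu$. For (b), suppose until Step 6 that $\bar\Delta\geqslant(s/n)^{1/2}L^5$, and take

$$\nu=L^{-3},\qquad\zeta=\bar\Delta L^{-5},\qquad J=\lceil n\bar\Delta^2/(sL^6)\rceil,\qquad\text{so that }\sigma\sim\bar\Delta L^{-3}.\tag{A7}$$

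*Step* 1: *choice of $\beta$.* For each $\tilde\beta\in\mathcal B$ whose nonzero entries are $\pm1$, let $b(\tilde\beta)$ minimize $\rho$ on the compact set $\{(1+a)\tilde\beta+w:a^2+\|w\|^2\leqslant\zeta^2\}$. Let $\beta$ maximize $\rho\{b(\tilde\beta)\}$ over these finitely many $\tilde\beta$, and let $S_0$ be its block.

Suppose that $\hat b$ is on the path and $d_n(\hat b-\beta)\leqslant\zeta$. Then $\rho\{b(\tilde\beta)\}\leqslant\rho(\hat b)$ for every such $\tilde\beta$. By (5),

$$f(\hat b)\leqslant f(b^*)\tag{A8}$$

for every combination $b^*$ of $\hat b$ and the $b(\tilde\beta)$ whose coefficients are nonnegative and have $q$th powers summing to 1. Lemma A1 gives $\|M\|^2\leqslant Cn$. Convexity and the optimal decomposition in (3) therefore give

$$f(\beta)-f(\hat b)\leqslant U'(\hat b-\beta)\leqslant|aU'\beta|+\|M\|\,\|\mathbb Xw\|/n\leqslant C\zeta.\tag{A9}$$

None of the high-probability events used in the proof depends on $\hat b$.

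*Step* 2: *$\|M\|^2\geqslant cn$ with high probability.* Let $\mathcal G$ be generated by the predictors in $S_0$, the $\varepsilon_l$ and the censoring times. It determines $M$ and all $P_i$, and it is independent of the other predictors. Let $\iota_l$ be the coordinate vectors of $R^n$, and put $Q=\sum_i\sum_lP_{il}\|\iota_l-P_i\|^2$.

For $j\notin S_0$, let $e_j$ be the $j$th coordinate vector of $R^p$. Since $\|\iota_l-P_i\|^2\leqslant2$,

$$E\{nD(e_j)\mid\mathcal G\}\leqslant\sum_i\sum_lP_{il}\{\exp(\|\iota_l-P_i\|^2/2)-1\}\leqslant Q.$$

Lemma A4 with $\mathcal A=\{\pm e_j\}$ gives $D(e_j)\geqslant c$ with high probability. By the conditional Markov inequality, $Q\geqslant cn/2$ with high probability. Since $M=\sum_i(\iota_{(i)}-P_i)$, the difference $\|M\|^2-Q$ has the form (A1) with $H_{il}=\|\iota_l-P_i\|^2-2r_{i-1,l}$. It is thus $O_p(n^{1/2})$.

*Step* 3: *a direction that fits the noise.* Put $\bar M=M/\|M\|$, using any fixed unit vector if $M=0$. Let $z_j=(\mathbb X'\bar M)_j$ for $j\notin S_0$ and $z_j=0$ otherwise. The coordinates of $z$ outside $S_0$ are independent standard normal variables, independent of $\mathcal G$. Let $\tilde z$ be a copy of $z$ independent of the data, and put $\tilde{\mathbb X}=\mathbb X+\bar M(\tilde z-z)'$. Then $(\tilde{\mathbb X},Y,\delta)$ has the distribution of the data and is independent of $z$. Moreover, $\tilde{\mathbb X}\beta=\eta$, and for every $u$,

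$$\mathbb Xu=\tilde{\mathbb X}u+\theta(u)M,\qquad\theta(u)=(z-\tilde z)'u/\|M\|.\tag{A10}$$

Choose $J$ further blocks $S_1,\ldots,S_J$. Let $\beta^{(j)}$ equal $\mathrm{sgn}(z)$ on $S_j$ and zero elsewhere. Define

$$\alpha=\nu n^{-1/2},\qquad\xi=\alpha\sum_{j=1}^Jb(\beta^{(j)}),\qquad(1-t)^q=1-J\alpha^q.$$

Since $J\alpha^q=\nu^q\sigma^2/\Delta$, we have $t\leqslant\sigma^2/(q\Delta)\to0$.

Write $b(\beta^{(j)})=(1+a_j)\beta^{(j)}+w_j$. Then $\|\alpha\sum w_j\|\leqslant\alpha J\zeta\leqslant\nu\sigma^2\zeta/\Delta=o(\nu\sigma)$, so $\|\xi\|\leqslant2\nu\sigma$. By the law of large numbers, $z'\alpha\sum(1+a_j)\beta^{(j)}$ lies between $\nu\sigma^2n^{1/2}/2$ and $2\nu\sigma^2n^{1/2}$ with high probability.

The other terms of $(z-\tilde z)'\xi$ are $o_p(\nu\sigma^2n^{1/2})$. Indeed, on the $J$ blocks $z$ has norm $O_p(\sigma n^{1/2})$. Its remaining coordinates and $\tilde z$ are independent of $\xi$ and contribute $O_p(\nu\sigma)$, and $\sigma n^{1/2}\to\infty$. By Step 2, with high probability,

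$$c\nu\sigma^2\leqslant\theta(\xi)\leqslant C\nu\sigma^2.\tag{A11}$$

*Step* 4: *proof of (a).* Take $b^*=(1-t)b(\beta)+\xi$ and $u=b^*-\beta$. Then $u$ is a function of $z$, and $d(u)\leqslant4\nu$ for large $n$. Since $\theta(u)=\theta(\xi)+O_p(n^{-1/2})$ and $\sigma^2\to1/2$, we have $c\nu\leqslant\theta(u)\leqslant C\nu$.

Let $F$ denote $f$ as a function of the vector of risk scores. By (A10) and convexity,

$$2f(b^*)\leqslant F(\eta+2\tilde{\mathbb X}u)+F\{\eta+2\theta(u)M\}.$$

Theorem 1(b), applied conditionally on $z$, bounds the first term by $f(\beta)+C\nu^2$. For the second, note that $M_l\leqslant1$ and that $\phi(x)\leqslant x^2$ for $x\leqslant1$. By (A3), Lemma A1 and Step 2, for small $\nu$ it is at most

$$f(\beta)-\frac{2\theta(u)}n\|M\|^2+\frac{4\theta(u)^2}n\sum_lr_lM_l^2\leqslant f(\beta)-c\nu+C\nu^2.$$

Fix $\nu$ so small that $f(b^*)\leqslant f(\beta)-c\nu$. For a sufficiently small constant $\zeta$, this contradicts (A8) and (A9).

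*Step* 5: *the term $\bar\Delta L^{-5}$ in (b).* We now perturb $\hat b$ itself. Let $\hat P_i$ be the risk-set probabilities at $\hat b$, and form $W_i$ and $D_i$ from the optimal decomposition of $\hat b-\beta$ in (3). By (A8) and Theorem 1(b), $f(\hat b)\leqslant f\{b(\beta)\}\leqslant f(\beta)+C\zeta$. With (A9), this gives $D(\hat b-\beta)\leqslant C\zeta$. Since $1-e^{-x}\leqslant x$,

$$\|\hat P_i-P_i\|_1\leqslant2P_i[\{\log P_i(e^{W_i})-W_i\}_+]\leqslant2D_i+4P_i(|W_i|).$$

By (A1), $\sum_iP_i(|\eta+V_{(i)}|)\leqslant Cn$. By Lemma A1, $\sum_lr_l|X_l'w|\leqslant Cn\zeta$. Hence

$$n^{-1}\sum_i\|\hat P_i-P_i\|_1\leqslant C\zeta.\tag{A12}$$

Take $b^*=(1-t)\hat b+\xi$ and $y=\mathbb X\xi$. Because $\xi$ is independent of $(\tilde{\mathbb X},Y,\delta)$, we have $\|\tilde{\mathbb X}\xi\|_\infty\leqslant C\nu\sigma L^{1/2}$ and, by (A2), $M'\tilde{\mathbb X}\xi=O_p(\nu\sigma n^{1/2})$. Together with (A10), (A11) and Lemma A1, this gives

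$$\|y\|_\infty\leqslant C\nu\sigma L,\qquad M'y/n\geqslant c\nu\sigma^2.\tag{A13}$$

With $x_{il}=y_l-t\log\hat P_{il}$ on the risk set,

$$n\{f(b^*)-f(\hat b)\}=\sum_i\{\log\hat P_i(e^{x_i})-x_{i(i)}\}.$$

Under any distribution $P$ on $n$ points, $-\log P$ exceeds $L+x$ with probability at most $e^{-x}$. As $tL\to0$ and $\|y\|_\infty\to0$, it follows that $\hat P_i\{\phi(x_i)\}\leqslant C(\|y\|_\infty^2+t^2L^2)$. Writing $\mathrm{Ent}$ for Shannon entropy, we obtain from (A3), applied to $\hat P_i$,

$$f(b^*)-f(\hat b)\leqslant\frac1n\sum_i\{\hat P_i(y)-y_{(i)}\}+t\Big\{\frac1n\sum_i\mathrm{Ent}(\hat P_i)-f(\hat b)\Big\}+C(\|y\|_\infty^2+t^2L^2).$$

By (A12) and (A13), the first term is at most $-c\nu\sigma^2+C\zeta\nu\sigma L$.

For the second term, $-x\log x$ is $2L$-Lipschitz on $[n^{-2},1]$ and at most $2Ln^{-2}$ on $[0,n^{-2}]$. Thus

$$|\mathrm{Ent}(\hat P_i)-\mathrm{Ent}(P_i)|\leqslant2L\|\hat P_i-P_i\|_1+4L/n.$$

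Also, (A1) gives $n^{-1}\sum_i\mathrm{Ent}(P_i)-f(\beta)=O_p(Ln^{-1/2})=o_p(L\zeta)$. By (A9) and (A12), the second term is at most $Ct\zeta L$. Altogether,

$$f(b^*)-f(\hat b)\leqslant-c\nu\sigma^2+C(\zeta\nu\sigma L+t\zeta L+\nu^2\sigma^2L^2+t^2L^2).$$

By (A7) and $t\leqslant\sigma^2/(q\bar\Delta)$, each of the last four terms is $O(\nu\sigma^2/L)$. This contradicts (A8).

*Step* 6: *the term $(s/n)^{1/2}$ in (b).* Let $\beta^0$ equal $3/2$ on one block. Perturb each of $\lfloor s/2\rfloor$ disjoint pairs of its coordinates by $\pm c_1n^{-1/2}(1,-1)$. The Varshamov–Gilbert bound provides $e^{cs}$ such perturbations at mutual Euclidean distance at least $cc_1(s/n)^{1/2}$. They are orthogonal to $\beta^0$, so these are also their distances in the norm (2) based on $\beta^0$. That norm is at most twice the one based on any perturbed vector.

Before censoring, the Kullback–Leibler divergence between the samples under two such vectors $b$ and $\tilde b$ is at most $nE\phi\{X'(\tilde b-b)\}\leqslant Cc_1^2s$, and censoring cannot increase it. For small $c_1$, Fano's inequality (Tsybakov, 2009, Ch. 2) gives the bound $c(s/n)^{1/2}$, with probability at least $1/2$, for every estimator. If $\bar\Delta<(s/n)^{1/2}L^5$, this proves (b). Otherwise Step 5 does. □

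*Proof of Theorems* 3 *and* 4. Both penalties are subadditive and homogeneous of order $q$, and both satisfy

$$\rho(\beta)\leqslant g^{1-q}\|\beta\|_1^q,\qquad\|w\|_1^{2-q}\leqslant\rho(w)(m\|w\|^2)^{1-q}.\tag{A14}$$

For (4), these follow from Hölder's inequality and $\|w_{(k)}\|_1^2\leqslant m\|w_{(k)}\|^2$. For (7), the first follows by giving weight $1/g$ to each of the $g$ groups. For the second, let $x_j=\sum_{k\in G_j}\gamma_k$ at the normalized minimizer. Then $\sum x_j\leqslant m$, and we apply Hölder's inequality to $|w_j|=(|w_j|/x_j)^{1/3}x_j^{1/3}|w_j|^{2/3}$.

Let $\hat\beta-\beta=a\beta+w$ be the optimal decomposition in (2). Put $x=d(\hat\beta-\beta)$ and $\lambda_0=\lambda/\log^2n$. By (6) and (A14), $\lambda\rho(\beta)\leqslant\Gamma$ and

$$c\psi(x)\leqslant C_1\tau(x+\|w\|_1)+\lambda\{\rho(\beta)-\rho(\hat\beta)\},\tag{A15}$$

$$\tau\|w\|_1\leqslant\{\lambda_0\rho(w)\}^{1/(2-q)}x^{2(1-q)/(2-q)}.\tag{A16}$$

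Comparison with $b=0$ gives $\lambda\rho(\hat\beta)\leqslant\log n$, and subadditivity gives $\rho(w)\leqslant\rho(\hat\beta)+(1+x)^q\rho(\beta)$. If $x\geqslant1$, then $\lambda_0\rho(w)=o(x^q)$, so $\tau\|w\|_1=o(x)$ by (A16). This contradicts (A15). Hence $x<1$.

Applying Young's inequality to (A16) and substituting in (A15), we obtain

$$cx^2+\tau\|w\|_1\leqslant C\tau x+C\lambda_0\rho(w)+\lambda\{\rho(\beta)-\rho(\hat\beta)\}.\tag{A17}$$

For large $n$, $C\lambda_0\leqslant\lambda$, so the right side is at most $C\tau x+3\Gamma$. By (A4), $d_n(\hat\beta-\beta)\leqslant C(x+\tau\|w\|_1)\leqslant C(\tau+\Gamma^{1/2})$ for both penalties. This proves Theorem 4.

For disjoint groups, let $w^{(1)}$ and $w^{(2)}$ be the parts of $w$ inside and outside the $g$ groups. Then

$$\rho(\hat\beta)\geqslant(1-|a|)\rho(\beta)-\rho(w^{(1)})+\rho(w^{(2)}),\qquad\rho(w^{(1)})\leqslant g^{1-q}s^{q/2}x^q.$$

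With $x_0=\tau s^{1/2}\log^2n+\Gamma$, the right side of (A17) is therefore at most $Cx_0x+2x_0^{2-q}x^q$. Thus $x\leqslant Cx_0$ and $\tau\|w\|_1\leqslant Cx_0^2$. Theorem 3 follows from (A4) if $x_0\leqslant1$, and from the preceding paragraph otherwise. □

*Proof of Corollary* 1. The lower bound is Theorem 2(b). On $\mathcal B$, $\Gamma\leqslant C\Delta\log^3n$. If $\Delta\leqslant\log^{-4}n$, apply Theorem 3. Otherwise use $\hat b=0$, which is on the path and has $d_n(\hat b-\beta)\leqslant1$. □

*Proof of Theorem* 5. By (A4), for all $w$,

$$|v'w|\leqslant C(\|w\|+\tau\|w\|_1).\tag{A18}$$

If $\bar V$ is a median of the $V_l$ among the failures, then

$$nv'\beta=\sum_l\omega_l(\varepsilon_l-V_l)\geqslant\sum_{l:\delta_l=1}|\eta_l+\bar V|-2\sum_l|\varepsilon_l|.$$

By Conditions 1 and 2, every interval of sufficiently small constant length contains $\eta_l/B$ with probability at most $1/(4\kappa)$. The Dvoretzky–Kiefer–Wolfowitz inequality and Condition 3 then give $v'\beta\geqslant cB-C$ with high probability. Hence, for a constant $B_0$ and $B\geqslant B_0$, we have $1\leqslant cB\leqslant v'\beta\leqslant CB$.

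In that case the grid contains $\gamma=(1+a)v'\beta$ with $0\leqslant a\leqslant n^{-1/2}$. Let $\hat b$ be the candidate for this $\gamma$ and a grid value $\lambda\in[2C_1\tau,4C_1\tau]$. If $B<B_0$, take the unconstrained candidate and $a=0$. By convexity and Theorem 1(b), $f\{(1+a)\beta\}\leqslant f(\beta)+\tau^2$ with high probability.

Put $w=\hat b-(1+a)\beta$ and $x=d(\hat b-\beta)$. Comparison with the feasible point $(1+a)\beta$ gives

$$f(\hat b)-f(\beta)\leqslant\tau^2+\lambda(2s^{1/2}\|w\|-\|w\|_1).$$

By (6),

$$c\psi(x)+C_1\tau\|w\|_1\leqslant C\tau^2+C\tau s^{1/2}\|w\|.\tag{A19}$$

If $\|w\|\leqslant\tau$, then $x\leqslant2\tau$. Otherwise $\|w\|_1\leqslant Cs^{1/2}\|w\|$, and we claim that $\|w\|\leqslant Cd(w)$. This is immediate if $B<B_0$. If $B\geqslant B_0$, write $w=a_1\beta+w_1$ with $\|w_1\|\leqslant d(w)$. Since $v'w=0$, (A18) gives

$$c|a_1|B\leqslant|v'w_1|\leqslant C\{d(w)+\tau s^{1/2}(\|w\|+|a_1|B)\}.$$

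The claim follows from $\|w\|\leqslant|a_1|B+d(w)$ and $\tau s^{1/2}\to0$. As $d(w)\leqslant x+\tau$, (A19) now yields $x\leqslant C\tau s^{1/2}$.

Finally, condition on the training sample, and let $f^*$ be the validation criterion. By Theorem 1(b), $f^*(\hat\beta)\leqslant f^*(\hat b)\leqslant f^*(\beta)+Cs\tau^2$ with high probability. Apply Theorem 1(a) with $\mathcal A$ consisting of $\pm(b-\beta)/d(b-\beta)$ for all candidates $b\neq\beta$. This gives

$$c\psi\{d(\hat\beta-\beta)\}\leqslant C\tau d(\hat\beta-\beta)+Cs\tau^2,$$

and hence $d(\hat\beta-\beta)\leqslant C\tau s^{1/2}$. □
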